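# Limits of Trace Tests for Causality in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace method infers the causal direction between two high-dimensional vectors by comparing the covariance $\Sigma$ of the putative cause with the regression matrix $A$. Jambulapati et al. (2023) extended it with Schatten-$p$ functionals and ridge regularization. We show that no further choice of trace functional can make it succeed throughout their noisy model. At every signal-to-noise ratio, we construct a model in which $(\Sigma,A^\top A)$ has the same limiting joint distribution in both directions. All Schatten statistics and all ridge statistics then tie, although another statistic recovers the direction from linearly many samples. More generally, for spectra of small fixed width, causality constrains the backward pair only through one inequality on means and one on covariances. The proof combines a noncommutative deconvolution with a multivariate form of the Bercovici–Voiculescu superconvergence theorem. For the ridge estimator, we extend the lower bound to a dense set of spectra.

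## 1. Introduction

Observational data often determine how two quantities vary together while leaving open which one drives the other. One way to break the symmetry is to postulate that the distribution of the cause is unrelated to the mechanism producing the effect. A test of this postulate has to decide which relations to inspect. This paper measures what is lost by the choice made in the trace method.

Let $X,Y\in\mathbb R^n$ be centered and jointly Gaussian. Regression gives two descriptions with independent residuals,
$$Y=AX+E\qquad\text{and}\qquad X=\tilde AY+\tilde E .$$
Write $\tau=\frac1n\mathrm{Tr}$. Janzing et al. (2009) introduced
$$\Delta_{X\to Y}=\log\frac{\tau(A\Sigma_{XX}A^\top)}{\tau(AA^\top)\,\tau(\Sigma_{XX})},$$
which is close to zero when $\Sigma_{XX}$ is randomly rotated relative to $A$. Zscheischler et al. (2011) strengthened the postulate to asymptotic freeness of $\Sigma_{XX}$ and $A^\top A$. Both papers show that, without noise, the backward statistic is negative apart from degenerate cases.

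Jambulapati et al. (2023) proposed two extensions. The first, aimed at non-uniform spectra, is
$$\Delta^{(p)}_{X\to Y}=\log\frac{\tau\big((A\Sigma_{XX}A^\top)^p\big)}{\mathbb E_{U}\,\tau\big((AU\Sigma_{XX}U^\top A^\top)^p\big)},$$
where $U$ is Haar distributed on $O(n)$. The second, aimed at noisy data, uses the sample covariances $C_{XX},C_{YX}$:
$$\widetilde\Delta^\lambda_{X\to Y}=\log\frac{\tau(\hat A_\lambda C_{XX}\hat A_\lambda^\top)}{\tau(\hat A_\lambda\hat A_\lambda^\top)\,\tau(C_{XX})},\qquad \hat A_\lambda=C_{YX}(C_{XX}+\lambda)^{-1}.$$
Their algorithm selects a direction when its score exceeds the other by a tolerance $\xi$. Their bounds concern the causal direction only. Must some $p$, some $\lambda$, or some other functional of $(\Sigma,A^\top A)$ expose the wrong direction?

Two known facts bear on this question without settling it. Janzing et al. (2009) observed that noise can change the sign of the backward statistic, but this concerns a single functional. Also, a white Wishart prior on the joint precision matrix makes the parameters independent in both factorizations (see Geiger & Heckerman, 2002). Under that prior no method can find the direction, so the example does not compare trace statistics with other tests.

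Our first contribution (Theorem 2.3) answers the question negatively. We prescribe the entire limiting joint distribution of $(\Sigma_{YY},\tilde A^\top\tilde A)$, subject to two inequalities that are necessary up to a margin, and construct a model with cause $X$ that produces it. In particular, the backward pair can be free and distributed exactly like the forward pair, at any signal-to-noise ratio (Corollary 2.7). The direction of this model is still identifiable (Proposition 4.1).

The construction solves an inverse problem for the free affine map $a\mapsto b^{1/2}ab^{1/2}+e$, whose fixed points were studied by Belinschi et al. (2025). We first compute the moments that the unknown $(e,b)$ must have, and then show that real matrices attain them. For one variable, the second step is a theorem of Bercovici & Voiculescu (1995). We prove it for noncommuting variables (Lemma 2.6).

This argument needs spectra of small, fixed width. Our second contribution (Theorem 3.2) removes that restriction for the ridge estimator, at the price of a small, fixed signal. For a dense set of pairs of spectra, we give models with opposite causal directions whose ridge statistics have the same limits for every $\lambda$ and every sampling ratio. All our lower bounds concern $n\to\infty$ with a fixed tolerance. We do not analyze fluctuations of vanishing size.

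Section 2 proves the general lower bound, and Section 3 treats the ridge estimator. Section 4 gives the statistic that identifies our models, together with an example with isotropic noise.

## 2. A Lower Bound for the Trace Method

### 2.1 Prescribing the Backward Pair

We work in the following subclass of the model of Jambulapati et al. (2023). Lower bounds for it apply to the full model.

**Definition 2.1 (Linear causal model).** A *model with cause $X$* is a sequence, indexed by $n$, of distributions
$$X\sim N(0,U\Lambda U^\top),\qquad Y=AX+E,\qquad E\sim N(0,\Sigma_{EE}),$$
with $E$ independent of $X$. The matrix $U$ is Haar distributed on $O(n)$ and independent of $(\Lambda,A,\Sigma_{EE})$. With probability tending to one, these three matrices have bounded norms, and $\lambda_{\min}(\Lambda)$, $\lambda_{\min}(\Sigma_{EE})$ and $\tau(A^\top A)$ are bounded away from zero. Models with cause $Y$ are defined symmetrically.

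A tuple of matrices *converges* if the normalized trace of every polynomial in it converges in probability. We represent limits in a $C^*$-algebra with a faithful trace, also written $\tau$. Free cumulants are denoted $\kappa_k$, and $\mathrm{Cov}$ is the matrix of second cumulants. The letters $s_0,s_1,s_2$ denote free standard semicircular elements.

We call $(\Sigma_{XX},A^\top A)$ the *forward pair* and $(\Sigma_{YY},\tilde A^\top\tilde A)$ the *backward pair*. Two models with opposite causes are *twins* if their forward pairs have the same limit and so do their backward pairs. A rule that reads finitely many trace functionals of either pair, each to a fixed tolerance, can be given identical readings in two twins. It therefore cannot be correct on both.

The trace method rests on the following fact.

**Theorem 2.2 (Collins & Śniady, 2006; cf. Lemma 1 of Zscheischler et al., 2011).** *Take two convergent families of real matrices, each bounded in norm and closed under transposition. If one is conjugated by an independent Haar orthogonal matrix, the two converge jointly to free families.*

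Thus the limit of the forward pair is free when $X$ is the cause. We ask which limits the backward pair can have. Call a tuple *$(L,\varepsilon)$-narrow* if all its mixed free cumulants satisfy
$$|\kappa_k|\le L^k\varepsilon^{2k-2}\qquad(k\ge1).$$
For $\varepsilon\le1$, the moment-cumulant formula shows that a narrow self-adjoint element is within $4L\varepsilon$ of its mean in norm.

**Theorem 2.3.** *For every $L\ge1$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Let $a$ be a self-adjoint element and $(y,w)$ a self-adjoint pair with real mixed moments. Suppose both are $(L,\varepsilon)$-narrow and $\tau(a),\tau(y),\tau(w)\ge1/L$. Put $v=ywy$ and $\rho=\tau(v)/\tau(a^2)$. If*
$$\tau(y)-\rho\,\tau(a)\ge\frac1L,\qquad \mathrm{Cov}(y,v)-\rho^2\,\mathrm{Cov}(a,a^2)\succeq\frac{\varepsilon^2}{L}I_2,\tag{2.1}$$
*then there is a model with cause $X$ in which*
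$$\Sigma_{XX}\to a,\qquad(\Sigma_{YY},\tilde A^\top\tilde A)\to(y,w),$$
*and $\Sigma_{EE}$ is within $O_L(\varepsilon)$ of $(\tau(y)-\rho\tau(a))I$ in norm.*

*Conversely, every model with cause $X$ and these limits satisfies (2.1) with both right sides replaced by zero.*

So, apart from the margins in (2.1), the theorem describes all narrow backward pairs. Every joint cumulant of $(y,v)$ of order three or more can be chosen at will within the narrow range.

We use two combinatorial formulas, neither of which needs a positive trace. Here $NC(k)$ is the set of noncrossing partitions of $k$ points, which has at most $4^k$ elements, and $K$ is the Kreweras complement.

**Lemma 2.4 (Nica & Speicher, 2006, Theorems 11.12 and 14.4).**

*(a) The cumulant of $k$ products is the sum of $\kappa_\pi$ over the noncrossing partitions $\pi$ of the factors that connect all $k$ products.*

*(b) If $\{p_i\}$ and $\{u_i\}$ are free, then*
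$$\tau(p_1u_1\cdots p_ku_k)=\sum_{\pi\in NC(k)}\kappa_\pi[p]\,\tau_{K(\pi)}[u],$$
$$\kappa_k(p_1u_1,\dots,p_ku_k)=\sum_{\pi\in NC(k)}\kappa_\pi[p]\,\kappa_{K(\pi)}[u].$$
*Moreover, $|\pi|+|K(\pi)|=k+1$.*

Let $\mathcal A_r$ be the Banach algebra of real power series $P=\sum_{\mathbf i}P_{\mathbf i}x_{\mathbf i}$ in two noncommuting variables, with norm $\|P\|_r=\sum|P_{\mathbf i}|r^{|\mathbf i|}$. Write $P^*$ for the series with every word reversed. A *formal law* is a unital tracial linear functional $\varphi$ on polynomials with $\varphi(P^*)=\varphi(P)$. Equivalently, its cumulants are invariant under rotation and reversal. A formal law need not be positive.

Our first lemma finds the moments required of the noise $e$ and the squared mechanism $b$.

**Lemma 2.5.** *For $a,y,v$ as in Theorem 2.3, there is a formal law of a pair $(e,b)$ such that, when $a$ is free from $(e,b)$, the pair $(e+ab,\,a^2b)$ has the same moments as $(y,v)$. This law is $(L',\varepsilon)$-narrow, where $L'$ depends only on $L$.*

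*Proof.* Put $m_j=\tau(a^j)$. All constants depend only on $L$.

*Existence.* For any formal law of $(e,b)$, the pairs
$$(e+ab,\ a^2b),\qquad(e+ba,\ ba^2),\qquad(e+b^{1/2}ab^{1/2},\ b^{1/2}a^2b^{1/2})\tag{2.2}$$
have the same moments, the third whenever it is defined. To see this, expand a word in the first pair. Up to rotation, each monomial containing $a$ has the form $a^{i_1}u_1\cdots a^{i_l}u_l$ with $u_s=be^{j_s}$. By Lemma 2.4(b), its trace depends on the $u_s$ only through traces of their ordered products. These are unchanged when every $u_s$ is replaced by $e^{j_s}b$, or by $b^{1/2}e^{j_s}b^{1/2}$.

Reversal exchanges the first two pairs in (2.2). Their common moments therefore define a formal law.

By Lemma 2.4(b), the $k$th cumulant tensor of $(e+ab,a^2b)$ equals
$$J^{\otimes k}\kappa_k(e,b)+\big(\text{terms in lower cumulants of }(e,b)\big),\qquad J=\begin{pmatrix}1&m_1\\0&m_2\end{pmatrix}.$$
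Since $J$ is invertible, we can solve for $\kappa_k(e,b)$ recursively. The term in parentheses is the cumulant tensor obtained by setting all cumulants of $(e,b)$ of order at least $k$ to zero. By induction and the preceding paragraph, it is invariant under rotation and reversal. Hence so is $\kappa_k(e,b)$.

*Generating series.* Taking absolute values in this recursion would give only factorial bounds, so we invert it exactly.

A partition $\pi$ of $l$ factors that connects $k$ products has $l-|\pi|\ge k-1$. Lemma 2.4(a) therefore shows that $(a,a^2)$ and $(y,v)$ are $((4L)^3,\varepsilon)$-narrow.

Divide each cumulant of order $k$ by $\varepsilon^{2k-2}$. The cumulant formula in Lemma 2.4(b) is unchanged, because $|\pi|+|K(\pi)|=k+1$. Let $R_{y,v}(z_1,z_2)$ and $R_{e,b}(z_1,z_2)$ be the generating series of the normalized cumulants. Let $\alpha(i_1\dots i_l)$ be the normalized cumulant of $a^{i_1},\dots,a^{i_l}$. For a series without constant term, write $F=z_1F^{(1)}+z_2F^{(2)}$. We claim that
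$$R_{y,v}=R_{e,b}(z_1,f),\tag{2.3}$$
where the series $f,g$ are determined by
$$f=\sum_{l\ge1}\ \sum_{i_1,\dots,i_l\in\{1,2\}}\alpha(i_1\dots i_l)\,z_{i_1}gz_{i_2}\cdots gz_{i_l},\qquad g=R^{(2)}_{e,b}(z_1,f).$$

Indeed, each entry $p_ju_j$ of a cumulant is $1\cdot e$, $a\cdot b$ or $a^2\cdot b$, recorded by $z_1$, $z_1$ or $z_2$ respectively. The block of $K(\pi)$ containing $u_k$ cuts the entries into consecutive segments, each ending at one of its elements. The first and last $p$ of a segment lie in one block of $\pi$.

If the segment ends in $e$, this block contains the constant $1$, so it must be a singleton. The segment then contributes $z_1$. If the segment ends in $b$, the block contributes a coefficient $\alpha$. Each gap between consecutive elements of that block is spanned by a block of $K(\pi)$ that begins with $b$ and cuts the rest of the gap into segments again. Thus a gap contributes $g$ and the segment contributes $f$. This proves (2.3).

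*Bounds.* Equation (2.3) reads $R_{y,v}=z_1R^{(1)}_{e,b}(z_1,f)+fg$. Keeping the words that begin with $z_2$ gives
$$R_{y,v}^{(2)}=m_2\,g+\sum_{l\ge1}\sum_{i_1,\dots,i_l}\alpha(2i_1\dots i_l)\,gz_{i_1}g\cdots z_{i_l}g.\tag{2.4}$$
This equation no longer involves $R_{e,b}$, and it determines $g$ degree by degree.

For small $r$, the left side of (2.4) is bounded in $\mathcal A_r$. On any fixed ball of $\mathcal A_r$, the sum on the right has norm and Lipschitz constant $O(r)$. Since $m_2\ge L^{-2}$, the contraction principle gives $\|g\|_r\le C$ for some $r=r(L)$. Decreasing $r$ if necessary, we have $\|R_{y,v}\|_r\le C$ and
$$f=m_1z_1+m_2z_2+h(z_1,z_2),$$
where $\|h\|_r\le C$ and every term of $h$ has degree at least two.

Next solve
$$\zeta=m_2^{-1}\big(t_2-m_1t_1-h(t_1,\zeta)\big)$$
for a series $\zeta(t_1,t_2)$ without constant term. For small $r'=r'(L)$, this is a contraction on a ball of radius $Cr'\le r$ in $\mathcal A_{r'}$, since there $h$ has norm $O(r'^2)$ and Lipschitz constant $O(r')$. The solution satisfies $f(t_1,\zeta)=t_2$. Hence (2.3) gives
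$$R_{e,b}(t_1,t_2)=R_{y,v}(t_1,\zeta).$$
The right side is bounded in $\mathcal A_{r'}$, so its coefficients of degree $k$ are at most $Cr'^{-k}$. ∎

We now need matrices with these moments. The next lemma extends the one-variable result of Bercovici & Voiculescu (1995). Guionnet & Shlyakhtenko (2014) obtain a conclusion of the same form for a small perturbation of the quadratic potential, whereas our input is a list of cumulants. The proof uses the deformation method of Moser (1965) and operators modeled on the dual systems of Voiculescu (1998).

**Lemma 2.6.** *There is $\delta>0$ with the following property. Let $\varphi$ be a formal law with mean zero and identity covariance whose cumulants satisfy $|\kappa(\mathbf i)|\le\delta^{|\mathbf i|-2}$ for $|\mathbf i|\ge3$. Then $\varphi$ is the law of $(\Phi_1(s_1,s_2),\Phi_2(s_1,s_2))$ for some series $\Phi_i=\Phi_i^*$ with $\|\Phi_i-x_i\|_6\le1/2$.*

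*Proof.* Choose $\delta$ so that
$$\sum_{k\ge2}k(k+1)18^k\delta^{k-1}\le\tfrac12.\tag{2.5}$$
For $t\in[0,1]$, multiply the cumulants of order at least three by $t$. Call the resulting cumulants $\kappa^t$ and their formal law $\varphi_t$. Then $\varphi_0$ is the law of $(s_1,s_2)$ and $\varphi_1=\varphi$.

On a word of length $k$, the function $\varphi_t$ and its first two $t$-derivatives are bounded by $4^k$, $k4^k$ and $k^24^k$. So $t\mapsto\varphi_t$ is continuously differentiable in the dual of $\mathcal A_5$.

*Step 1: integration by parts.* On monomials $Q$, define
$$D_iQ=\sum_{Q=qx_iq'}q\,\varphi_t(q'),\qquad D_i'Q=\sum_{Q=qx_iq'}\varphi_t(q)\,q'.$$
Both operators have norm at most $\frac18\sum_{j\ge0}2^{-j}=\frac14$ on $\mathcal A_8$. For $\mathbf j=j_1\dots j_l$, put $D_{\mathbf j}=D_{j_1}\cdots D_{j_l}$ and $D'_{\mathbf j}=D'_{j_l}\cdots D'_{j_1}$.

In the moment-cumulant formula for $x_iPQ$, single out the block of the first letter. Let $\mathbf j$ and $\mathbf k$, possibly empty, be its letters in $P$ and in $Q$. Summing over the partitions of its gaps gives
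$$\varphi_t(x_iPQ)=\sum_{\mathbf j,\mathbf k}\kappa^t(i\mathbf j\mathbf k)\,\varphi_t\big((D'_{\mathbf j}P)(D_{\mathbf k}Q)\big).\tag{2.6}$$
This extends by continuity to $P,Q\in\mathcal A_8$.

Define operators $H_1,H_2$ on $\mathcal A_8$ by
$$H_iP=x_iP-D_i'P-\sum_{|\mathbf j|+|\mathbf k|\ge2}\kappa^t(i\mathbf j\mathbf k)\,H_{\mathbf k}D'_{\mathbf j}P,\qquad H_{\mathbf k}=H_{k_l}\cdots H_{k_1}.\tag{2.7}$$
By (2.5), the right side is a contraction of the set $\{\max_i\|H_i\|\le9\}$. A solution therefore exists and is continuous in $t$. We claim that
$$\varphi_t\big((H_iP)Q\big)=\varphi_t(P\,D_iQ).\tag{2.8}$$

The difference of the two sides is a bounded bilinear form on $\mathcal A_8$. Let $\eta$ be the larger of its norms for $i=1,2$. By (2.6) and (2.7), this difference equals
$$\sum_{|\mathbf j|+|\mathbf k|\ge2}\kappa^t(i\mathbf j\mathbf k)\Big[\varphi_t\big((D'_{\mathbf j}P)(D_{\mathbf k}Q)\big)-\varphi_t\big((H_{\mathbf k}D'_{\mathbf j}P)Q\big)\Big].$$
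Moving one operator across at a time bounds each bracket by $|\mathbf k|9^{|\mathbf k|}\eta\|P\|_8\|Q\|_8$. Thus $\eta\le\eta/2$ by (2.5), which proves (2.8).

*Step 2: a velocity field.* For a pair of series $V$, let $\partial_VQ=\sum_i\sum_{Q=qx_iq'}qV_iq'$.

Differentiating the moment-cumulant formula marks one block of size at least three. The other blocks sum to the product of $\varphi_t$ over the cyclic gaps of the marked block. Root this block at each of its elements in turn and divide by its size. Rotation invariance gives
$$\dot\varphi_t(Q)=\sum_i\sum_{Q=qx_iq'}\ \sum_{|\mathbf k|\ge2}\frac{\kappa(i\mathbf k)}{|\mathbf k|+1}\,\varphi_t\big(D_{\mathbf k}(q'q)\big).$$
By (2.8) and traciality,
$$\dot\varphi_t(Q)=\varphi_t(\partial_{V_t}Q),\qquad V_{t,i}=\sum_{|\mathbf k|\ge2}\frac{\kappa(i\mathbf k)}{|\mathbf k|+1}H_{\mathbf k}1.\tag{2.9}$$
Here $\|V_{t,i}\|_8\le1/2$ by (2.5).

Applying (2.9) to $Q^*$ shows that it also holds with $V_t^*$ in place of $V_t$. After averaging, we may assume $V_{t,i}=V_{t,i}^*$. The identity extends to $Q\in\mathcal A_6$, because $\partial_{V_t}:\mathcal A_6\to\mathcal A_5$ is bounded.

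*Step 3: the flow.* In any Banach algebra, substitution into $V_t$ is Lipschitz and bounded by $1/2$ on pairs of norm at most $7$. Hence
$$\partial_{t'}\Phi_{t,t'}=V_{t'}(\Phi_{t,t'}),\qquad\Phi_{t,t}=(x_1,x_2),$$
has a unique solution in $\mathcal A_6^2$ for $t,t'\in[0,1]$. Its components are invariant under reversal and stay within $1/2$ of $x_1,x_2$.

For a polynomial $P$, put $Q_t=P(\Phi_{t,1})$. Uniqueness gives $\Phi_{t,1}=\Phi_{t',1}\circ\Phi_{t,t'}$ in $\mathcal A_5^2$. Letting $t'\to t$ yields $\dot Q_t=-\partial_{V_t}Q_t$ in $\mathcal A_5$. By (2.9), $\varphi_t(Q_t)$ is constant. Therefore $\varphi(P)=\varphi_0(P(\Phi_{0,1}))$. ∎

*Proof of Theorem 2.3.* Take $(e,b)$ from Lemma 2.5. The cases $k=1,2$ of Lemma 2.4(b) give
$$\tau(b)=\rho,\qquad\tau(e)=\tau(y)-\rho\tau(a),\qquad J\,\Gamma J^\top=\mathrm{Cov}(y,v)-\rho^2\mathrm{Cov}(a,a^2),\tag{2.10}$$
where $\Gamma=\mathrm{Cov}(e,b)$. By (2.1) and narrowness, both eigenvalues of $\Gamma$ are of order $\varepsilon^2$.

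Center $(e,b)$ and multiply by $\Gamma^{-1/2}$. The resulting cumulants of order $k\ge3$ are at most $C^k\varepsilon^{k-2}\le(C^3\varepsilon)^{k-2}$, with $C=C(L)\ge1$. Lemma 2.6 therefore applies when $\varepsilon$ is small.

Choose real symmetric $n\times n$ matrices $S_1,S_2$ of norm at most $3$ converging to $(s_1,s_2)$. Typical realizations of two independent GOE matrices will do. Define
$$\begin{pmatrix}\Sigma_{EE}\\ B\end{pmatrix}=\begin{pmatrix}\tau(e)I\\ \rho I\end{pmatrix}+\Gamma^{1/2}\begin{pmatrix}\Phi_1(S_1,S_2)\\ \Phi_2(S_1,S_2)\end{pmatrix}.$$
These symmetric matrices converge to $(e,b)$. The last term has norm $O_L(\varepsilon)$, while $\tau(e)$ and $\rho$ are bounded below in terms of $L$. Both matrices are therefore uniformly positive definite for small $\varepsilon$.

Put $A=B^{1/2}$, and let $\Lambda$ list quantiles of the distribution of $a$. By Theorem 2.2 and (2.2),
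$$(\Sigma_{YY},\ \Sigma_{YX}\Sigma_{XY})=(\Sigma_{EE}+A\Sigma_{XX}A,\ A\Sigma_{XX}^2A)\to(y,v).$$
Now $\tilde A^\top\tilde A=\Sigma_{YY}^{-1}\Sigma_{YX}\Sigma_{XY}\Sigma_{YY}^{-1}$, and the inverse can be approximated uniformly by polynomials. So the backward pair converges to $(y,y^{-1}vy^{-1})=(y,w)$.

For the converse, write $A=(AA^\top)^{1/2}O$ with $O$ orthogonal, and absorb $O$ into $U$. Condition on $(\Lambda,A,\Sigma_{EE})$ and pass to a subsequence along which $(\Sigma_{EE},AA^\top)$ converges to a pair $(e,b)$. Then (2.10) holds with $\tau(e)\ge0$ and $\Gamma\succeq0$. ∎

### 2.2 Consequences for Nonlinear Trace Functionals

We now ask the backward pair to copy the forward pair.

**Corollary 2.7.** *For every $\rho\in(0,1)$ and all sufficiently small $\varepsilon>0$, there is a model with cause $X$ and $\Sigma_{EE}=(1-\rho)I+O(\varepsilon)$ in which the forward and backward pairs both converge to*
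$$\big(1+\varepsilon s_1,\ \rho(1+2\varepsilon s_2)\big).$$
*Its signal-to-noise ratio $\tau(A\Sigma_{XX}A^\top)/\tau(\Sigma_{EE})$ tends to $\rho/(1-\rho)$. Exchanging $X$ and $Y$ gives a twin. In particular, for every $p>0$,*
$$\Delta^{(p)}_{X\to Y}\to0\qquad\text{and}\qquad\Delta^{(p)}_{Y\to X}\to0 .$$
*These limits persist if the covariances in $\Delta^{(p)}$ are replaced by sample covariances from $cn$ observations, for any $c>0$.*

*Proof.* Take $a=1+\varepsilon s_0$ and let $(y,w)$ be the displayed pair. Then $\tau(v)/\tau(a^2)=\rho$ and $v=\rho(1+2\varepsilon s_1+2\varepsilon s_2)+O(\varepsilon^2)$. The left sides of (2.1) are $1-\rho$ and
$$\varepsilon^2\begin{pmatrix}1-\rho^2&2\rho(1-\rho)\\2\rho(1-\rho)&4\rho^2\end{pmatrix}+O(\varepsilon^3).$$
The displayed matrix has determinant $8\rho^3(1-\rho)>0$. So Theorem 2.3 applies with some $L=L(\rho)$.

The forward pair converges to a free pair $(a,b)$, and $a^2b$ has the moments of $y^2w$. The elements $a^2$ and $y^2$ have the same law and nonzero mean. Induction on $k$ in Lemma 2.4(b) then gives $\kappa_k(b)=\kappa_k(w)$ for all $k$. Thus the two pairs have the same limit.

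Since that limit is free, the numerator and denominator of $\Delta^{(p)}$ have the same positive limit, by Theorem 2.2. Finally, $C_{YY}=\Sigma_{YY}^{1/2}W\Sigma_{YY}^{1/2}$ for an independent white Wishart matrix $W$. Hence $C_{YY}$ is also asymptotically free from $\tilde A^\top\tilde A$. The same argument applies to $C_{XX}$. ∎

**Remark 2.8.** Theorem 2.3 also tells us when a model with narrow limit pairs $(a,b)$ and $(y,w)$ has a twin. It is necessary that $y,w$ be free and that (2.1) hold, with zero right sides, after the two pairs are exchanged. With the margins of the theorem, these conditions are sufficient. To see this, apply the theorem with $Y$ as the cause and identify the law of its mechanism by the induction above.

## 3. A Lower Bound for the Ridge-regularized Delta Estimator

In this section we observe $T$ samples with $T/n\to c\in(0,\infty)$. The ridge estimator sees less of the model than a general trace functional does, which will allow much more general spectra.

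Write $m_j(\mu)=\int x^j\,d\mu$. Let $\mu_c$ be the limiting spectral distribution of a sample covariance matrix whose population spectrum tends to $\mu$.

### 3.1 The Limit of $\widetilde\Delta^\lambda$

The following computation is of a standard kind (cf. Ledoit & Péché, 2011). We need the fact that it holds whichever variable is the cause.

**Lemma 3.1.** *In a model with either cause, suppose that the spectral distribution of $\Sigma_{XX}$ tends to $\mu$, that $\tau(\Sigma_{EE})\to\sigma^2$, and that*
$$\tau(A^\top A\,\Sigma_{XX}^j)\to\rho\,m_j(\mu)\qquad\text{for all }j\ge0.\tag{3.1}$$
*Then, for every continuous $F$ on $[0,\infty)$,*
$$\tau\big(C_{YX}F(C_{XX})C_{XY}\big)\to\int\Big(\rho x^2+\frac{\sigma^2x}{c}\Big)F(x)\,d\mu_c(x)\tag{3.2}$$
*in probability. Consequently, uniformly over $\lambda\ge\lambda_0$ for any $\lambda_0>0$,*
$$\widetilde\Delta^\lambda_{X\to Y}\to\log\frac{\int xq_\lambda\,d\mu_c}{m_1(\mu)\int q_\lambda\,d\mu_c},\qquad q_\lambda(x)=\frac{\rho x^2+\sigma^2x/c}{(x+\lambda)^2}.\tag{3.3}$$

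*Proof.* Write $C=C_{XX}$, whose norm is bounded with probability tending to one. Given the covariance and the samples of $X$, the matrix $C_{YX}$ is distributed as
$$AC+T^{-1/2}\Sigma_{EE}^{1/2}ZC^{1/2},$$
where $Z$ is an $n\times n$ standard Gaussian matrix. The left side of (3.2) therefore has conditional variance $O(n^{-2})$ and conditional mean
$$\tau\big(A^\top A\,C^2F(C)\big)+\tfrac nT\,\tau(\Sigma_{EE})\,\tau\big(CF(C)\big).$$

Write $C=\Sigma_{XX}^{1/2}W\Sigma_{XX}^{1/2}$. Theorem 2.2, applied along subsequences, and Lemma 2.4(b) give
$$\tau(A^\top A\,C^j)=\sum_{i\le j}\gamma_{ji}\,\tau(A^\top A\,\Sigma_{XX}^i)+o(1),$$
with coefficients depending only on $c$ and $\mu$. The same formula with $A=I$ shows that $\sum_i\gamma_{ji}m_i(\mu)=m_j(\mu_c)$. By (3.1), the limit is therefore $\rho\,m_j(\mu_c)$. Polynomial approximation proves (3.2).

For (3.3), take $F=\lambda^2/(x+\lambda)^2$ and $F=x\lambda^2/(x+\lambda)^2$. For $\lambda\ge\lambda_0$ these families are bounded and equicontinuous on bounded intervals, which gives uniformity. ∎

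Condition (3.1) holds whenever $X$ is the cause and $\tau(A^\top A)\to\rho$. So (3.3) gives the asymptotic bias of the full estimator under Gaussian noise, a quantity left open by Jambulapati et al. (2023).

In the model of Corollary 2.7, the lemma applies in both directions with the same $\mu,\rho,\sigma^2$. Therefore, for every $c>0$,
$$\sup_{\lambda\ge\lambda_0}\big|\widetilde\Delta^\lambda_{X\to Y}-\widetilde\Delta^\lambda_{Y\to X}\big|\to0.\tag{3.4}$$
For any $\xi>0$, the ridge algorithm is inconclusive with probability tending to one, even if $\lambda\ge\lambda_0$ is chosen from the data. By (3.2), every other continuous spectral regularizer ties as well.

### 3.2 Extension to a Dense Set of Spectra

For a probability measure $\nu$ with compact support in $(0,\infty)$, let
$$\tilde\nu(dy)=y^2\nu(dy)/m_2(\nu).$$
Let $\mathrm{SC}_t$ be the centered semicircle law of variance $t$. Call $\nu$ *smooth* if $\tilde\nu=\beta\boxplus\mathrm{SC}_t$ for some $t>0$ and some compactly supported probability measure $\beta$.

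Smooth measures are weakly dense: convolve any $\tilde\nu$ freely with a small semicircle, divide by $y^2$, and normalize. In particular, their condition numbers can be arbitrarily large.

**Theorem 3.2.** *Let $\mu,\nu$ be smooth. For every sufficiently small $r>0$ there are a model with cause $X$ and a model with cause $Y$ such that, in both, the spectra of $\Sigma_{XX},\Sigma_{YY}$ tend to $\mu,\nu$, and for all $j\ge0$,*
$$\tau(A^\top A\,\Sigma_{XX}^j)\to r\,\frac{m_j(\mu)}{m_2(\mu)},\qquad\tau(\tilde A^\top\tilde A\,\Sigma_{YY}^j)\to r\,\frac{m_j(\nu)}{m_2(\nu)}.\tag{3.5}$$
*Hence $(\widetilde\Delta^\lambda_{X\to Y},\widetilde\Delta^{\lambda'}_{Y\to X})$ has the same limit in the two models for all $c,\lambda,\lambda'>0$. If $\mu=\nu$, then (3.4) holds in both.*

We use two facts about the Cauchy transform $G_\beta(z)=\int(z-x)^{-1}d\beta(x)$ on the upper half-plane. First (Biane, 1997), $G=G_{\beta\boxplus\mathrm{SC}_t}$ satisfies
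$$G(z)=G_\beta(z-tG(z)),\qquad|G|\le t^{-1/2}.\tag{3.6}$$

Second (Silverstein & Bai, 1995), let $\Xi$ be a $\lfloor\gamma n\rfloor\times n$ matrix with independent $N(0,1/n)$ entries. Give each eigenvalue mass $1/n$, and suppose the spectra of $N_1$ and $\Lambda$ tend to $\alpha$ and $\mu$. Then the spectrum of $N_1+h\,\Xi\Lambda\Xi^\top$ converges. The Cauchy transform $g$ of its limit is the unique solution with $\operatorname{Im}g<0$ of
$$g=G_\alpha\Big(z-h\int\frac{x\,d\mu(x)}{1-xhg}\Big).\tag{3.7}$$

*Proof of Theorem 3.2.* By symmetry, it suffices to construct the model with cause $X$. We choose the noise spectrum by solving (3.7) backwards.

Let
$$\Psi(\omega)=\int\frac{x^2\omega}{1-x\omega}\,d\mu(x),$$
and let $\chi$ be its analytic inverse near zero. Since
$$\operatorname{Im}\Psi(\omega)=\operatorname{Im}\omega\int\frac{x^2\,d\mu(x)}{|1-x\omega|^2},$$
the ratio $\operatorname{Im}\chi(u)/\operatorname{Im}u$ lies in some interval $(0,C]$ for small nonreal $u$.

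Write $\tilde\nu=\beta\boxplus\mathrm{SC}_t$. Suppose $r$ is small and $\vartheta$ is a probability measure with $|G_\vartheta|\le(2/t)^{1/2}$. Then $\chi(rG_\vartheta)$ and $CrG_\vartheta-\chi(rG_\vartheta)$ are analytic, have nonpositive imaginary parts, and are $O(1/|z|)$ along the imaginary axis. By the Nevanlinna representation, both are Cauchy transforms of positive measures. Thus
$$\chi(rG_\vartheta)=G_{\vartheta^\sharp}$$
for a positive measure $\vartheta^\sharp\le Cr\vartheta$ of mass $r/m_2(\mu)$.

Let $[y_-,y_+]$ be the convex hull of the support of $\nu$. Fix $h=y_-/(2m_1(\mu))$ and assume $hr\le t/2$. Put $\beta'=\beta\boxplus\mathrm{SC}_{t-hr}$, so that $\tilde\nu=\beta'\boxplus\mathrm{SC}_{hr}$. The measure $\beta'$ is supported in $[y_-,y_+]$, because an element is the conditional expectation of its sum with a free centered element.

Define $\nu_1=\tilde\nu^\sharp/h$, and let $\alpha$ be $\beta'^\sharp/h$ translated by $-hm_1(\mu)$. Both measures have mass $\gamma=r/(hm_2(\mu))$. The measure $\alpha$ is supported in $[y_-/2,y_+]$. For small $r$ we also have $\nu_1\le(Cr/h)\tilde\nu\le\nu/2$.

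Choose diagonal matrices $\Lambda,N_1,N_0$ from quantiles of $\mu,\alpha,\nu-\nu_1$, and set
$$A=\sqrt h\begin{pmatrix}\Xi\\0\end{pmatrix},\qquad\Sigma_{EE}=\begin{pmatrix}N_1&0\\0&N_0\end{pmatrix}.$$
Then $\tau(A^\top A)\to h\gamma=r/m_2(\mu)$. Theorem 2.2 gives the first half of (3.5).

The function $g=G_{\nu_1}$ satisfies $\Psi(hg)=rG_{\tilde\nu}$, so
$$h\int\frac{x\,d\mu(x)}{1-xhg}=hm_1(\mu)+hrG_{\tilde\nu}.$$
By (3.6), the right side of (3.7) is therefore
$$h^{-1}\chi\big(rG_{\beta'}(z-hrG_{\tilde\nu})\big)=h^{-1}\chi(rG_{\tilde\nu})=g .$$
So the spectrum of the upper block of $\Sigma_{YY}$ tends to $\nu_1$, and that of $\Sigma_{YY}$ tends to $\nu$.

Let $x_i$ be the entries of $\Lambda$ and $u_i$ the columns of $AU$, which are independent Gaussian vectors. Put
$$q_i=u_i^\top\big(z-\Sigma_{YY}+x_iu_iu_i^\top\big)^{-1}u_i .$$
The inverse is independent of $u_i$ and differs from $(z-\Sigma_{YY})^{-1}$ by rank one. Hence $q_i\to hg(z)$ in $L^2$, uniformly in $i$. For large $\operatorname{Im}z$, all $|x_iq_i|\le1/2$ with probability tending to one. The Sherman–Morrison formula then gives
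$$\tau\big(\Sigma_{XY}(z-\Sigma_{YY})^{-1}\Sigma_{YX}\big)=\frac1n\sum_i\frac{x_i^2q_i}{1-x_iq_i}\to\Psi(hg)=rG_{\tilde\nu}(z).$$
It follows that $\tau(\Sigma_{XY}F(\Sigma_{YY})\Sigma_{YX})\to r\int F\,d\tilde\nu$ for every continuous $F$ on $(0,\infty)$. Taking $F(y)=y^{j-2}$ proves the second half of (3.5).

Finally, (3.5) determines both residual variances. For example, $\tau(\Sigma_{EE})=\tau(\Sigma_{YY})-\tau(A^\top A\Sigma_{XX})$. The remaining claims follow from Lemma 3.1. ∎

## 4. Examples

Two questions remain, and we answer both by calculation. 1) Can another test find the direction of the models above? 2) Do the Schatten and ridge rules become reliable when the noise is isotropic, as in the simulations of Jambulapati et al. (2023)?

For the first question, define a probability measure $\Pi$ on pairs of eigenvalues by
$$\int x^iy^j\,d\Pi=\frac{\tau(\Sigma_{XX}^i\Sigma_{XY}\Sigma_{YY}^j\Sigma_{YX})}{\tau(\Sigma_{XY}\Sigma_{YX})}.$$
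Its weights are proportional to the squared entries of $\Sigma_{XY}$ in the two eigenbases. Let $M_{ij}$ be its central moments, and put
$$\Omega_{X\to Y}=M_{21}-\frac{\tau(\Sigma_{XY}\Sigma_{YX})}{\tau(\Sigma_{XX}^2)}M_{30},\qquad\Omega_{Y\to X}=M_{12}-\frac{\tau(\Sigma_{XY}\Sigma_{YX})}{\tau(\Sigma_{YY}^2)}M_{03}.$$

These statistics involve traces of products of at most five covariance blocks. They can be estimated consistently from $T=cn$ samples by splitting the sample into five parts and using a different part for each factor. Indeed, given the other factors, replacing one block by its estimate makes a centered error of variance $O(1/(nT))$.

**Proposition 4.1.** *In every model with cause $X$, $\Omega_{X\to Y}\to0$, and likewise with $X$ and $Y$ exchanged. Suppose that $X$ is the cause, both spectra tend to $\mu$, and (3.1) holds in both directions with the same $\rho$. Then*
$$\Omega_{Y\to X}\to-\rho(1-\rho)\,\kappa_3(\tilde\mu).$$

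*Proof.* Condition on $(\Lambda,A,\Sigma_{EE})$ and pass to a subsequence along which
$$(\Sigma_{XX},\ A^\top A,\ A^\top\Sigma_{EE}A,\ A^\top\Sigma_{EE}^2A)\to(a,b,b',b'').$$
Here $a$ is free from the other three elements. For $j=0,1,2$, the matrices $A^\top\Sigma_{YY}^jA$ converge to
$$b,\qquad bab+b',\qquad babab+bab'+b'ab+b''.$$

Put $\rho=\tau(b)$ and $k=\kappa_2(b)\tau(a)+\tau(b')$. By Lemma 2.4(b), when traced against a polynomial in $a$, these three elements can be replaced by
$$\rho,\qquad\rho^2a+k,\qquad\rho^3a^2+2\rho ka+\text{const}.$$
So under the limit of $\Pi$, the variable $y$ given $x$ has mean $\rho x+k/\rho$ and constant variance. Hence $M_{21}=\rho M_{30}$ and $M_{12}=\rho^2M_{30}$ in the limit. Since $\tau(\Sigma_{XY}\Sigma_{YX})/\tau(\Sigma_{XX}^2)\to\rho$, the first claim follows.

Under the additional hypotheses, both marginals of $\Pi$ tend to $\tilde\mu$. Thus $\Omega_{Y\to X}\to(\rho^2-\rho)\kappa_3(\tilde\mu)$. ∎

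For the law $\mu$ of $1+\varepsilon s_0$, the moments $\tau(s_0^2)=1$ and $\tau(s_0^4)=2$ give
$$\kappa_3(\tilde\mu)=-\frac{2\varepsilon^4(1-3\varepsilon^2+4\varepsilon^4)}{(1+\varepsilon^2)^3}\ne0 .$$
The model of Corollary 2.7 can therefore be distinguished from every model with cause $Y$. The same is true of the model with cause $X$ in Theorem 3.2 when $\mu=\nu$ and $\kappa_3(\tilde\mu)\neq0$. Such spectra are still dense.

For the second question, we use the population ridge statistic, in which $C$ is replaced by $\Sigma$. With isotropic noise we do not obtain twins, but every one of the signed comparisons can favor the wrong direction.

**Proposition 4.2.** *Fix $\rho\in(0,1)$ and put $d=(\rho^{-2}-1)^{1/2}$. Consider a model with cause $X$, symmetric $A\succ0$, and*
$$\Sigma_{XX}\to1+\varepsilon s_0,\qquad A^2\to\rho(1+\varepsilon ds_1),\qquad\Sigma_{EE}=(1-\rho)I.$$
*For sufficiently small $\varepsilon>0$, the limiting backward score exceeds the limiting forward score simultaneously for every $p\ge1$ and every $\lambda\ge0$.*

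*Proof.* The backward pair converges to $y=1+\varepsilon y_1+O(\varepsilon^2)$ and $w=\rho(1+\varepsilon w_1)+O(\varepsilon^2)$, where
$$y_1=\rho(s_0+ds_1),\qquad w_1=2s_0+ds_1-2y_1 .$$
We have $\tau(y_1^2)=1$ and $\theta:=\tau(w_1y_1)=(1-\rho)^2/\rho>0$.

Ridge regularization multiplies $A^\top A$ on both sides by $\Sigma_{XX}(\Sigma_{XX}+\lambda)^{-1}$. The function $x(1+\lambda)/(x+\lambda)$ has derivative $\ell=\lambda/(1+\lambda)$ at $1$, and its second derivative near $1$ is bounded uniformly in $\lambda$. The forward and backward scores are therefore $2\ell\varepsilon^2+O(\varepsilon^3)$ and $(2\ell+\theta)\varepsilon^2+O(\varepsilon^3)$, uniformly in $\lambda$.

The forward Schatten score tends to zero. For the backward one, let $w'$ be a copy of $w$ free from $y$. The logarithms of $y^{1/2}wy^{1/2}$ and $y^{1/2}w'y^{1/2}$ have the same trace, by multiplicativity of the determinant. Center them and divide by $\varepsilon$ to obtain $Z$ and $Z'$. We must show that $\tau(e^{tZ})>\tau(e^{tZ'})$ for $t=p\varepsilon$.

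In norm, $Z$ and $Z'$ are within $O(\varepsilon)$ of semicircular elements whose variances satisfy $\sigma^2=\sigma'^2+2\theta$. Thus $Z'\le2\sigma'+O(\varepsilon)$, while $Z$ has mass bounded away from zero above $\sigma+\sigma'$. This proves the inequality for $t\ge t_1$, with $t_1$ independent of small $\varepsilon$.

On $(0,t_1]$, the ratio $(\tau(e^{tZ})-\tau(e^{tZ'}))/t^2$ converges uniformly as $\varepsilon\to0$, because both elements are centered. Its limit is a power series in $t$ with nonnegative coefficients and constant term $\theta>0$. ∎

## 5. Conclusion

We have shown that richer functionals of the covariance and the regression matrix cannot make the trace method reliable throughout the noisy linear causal model. At every signal-to-noise ratio there is an identifiable model on which all such functionals agree in the two directions. For the ridge estimator, the same happens on a dense set of spectra. The statistic that separates these examples involves $A^\top\Sigma_{EE}A$, the position of the noise relative to the mechanism, which the pair $(\Sigma_{XX},A^\top A)$ does not record. We do not know whether twins, like the ridge examples, exist for a dense set of spectra of arbitrary width.
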